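# Mutation Size and Depth: Nearly Tight Limits on Policy Flipping in ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The theoretical support for evolvability ES is a ReLU network whose random mutations flip it between two prescribed policies. The mutations must have magnitudes in a window $[\delta_1,\delta_2]$, and no estimate of that window was given. This paper determines it, up to logarithmic factors, for fully connected ReLU networks in which every weight and bias mutates. Fix $L\ge3$ hidden layers and an accuracy that is small in terms of $L$, and let $\delta_1\le\delta_2/2$. Every pair of $\Lambda$-Lipschitz policies with values in $[0,1]$ can be flipped if $\delta_2^{L+1}(1+\Lambda^2\delta_2)\lesssim\delta_1$. For an explicit pair, the same condition is necessary up to a power of $\log\Lambda$, at any width. Each added layer therefore permits mutations that no added width can accommodate. For Gaussian mutations, where some offspring may fail, the paper gives a pair of policies on one input that a network of width four can flip, while any network with one layer fewer needs stretched-exponential width.

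## 1 Introduction

A highly evolvable genome must meet two opposing demands. Mutation should change its behavior drastically, and yet the offspring should still work. Gajewski et al. [1] trained neural networks with this property, and supported their experiments with a construction: given two continuous policies, a ReLU network with five hidden layers can be arranged so that mutation produces one or the other. They suggested that fewer layers should suffice.

That construction chooses the mutation size after seeing the policies, by a continuity argument. In an evolution strategy (ES; [2]), however, mutation size is a hyperparameter. It is therefore natural to ask how large the mutations can be, and whether a redundant enough network can tolerate mutations of a given size however intricate its policies are.

This paper answers both questions for fully connected ReLU networks of fixed depth, at a fixed small accuracy, when all weights and biases mutate. The main insight is that activation size is a limited resource. Large activations protect a layer from mutations of its incoming weights, but they magnify the mutations of its outgoing weights. A layer that is not entirely silent can shrink its input by at most a factor comparable to the mutation size. Depth thus sets a budget, which must pay both for the oscillations of the policies and for the switch between them. Up to logarithms, the two costs multiply.

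For a fixed ratio $\delta_1/\delta_2\le1/2$ and $L\ge3$ hidden layers, the largest mutation size that works for all $\Lambda$-Lipschitz policies is $\Lambda^{-2/(L+1)}$, up to logarithms. This result concerns the guarantee of [1], under which every offspring works. A second result allows failures and uses the Gaussian mutations of ES. In both settings, removing a layer has a provable price.

## 2 Background

### 2.1 Evolvability and Policy Flipping

Following [1], evolvability here means the ability to generate diverse behavior through mutation. The flipping theorem of [1], given there with a proof sketch, uses a unit with a large bias to amplify the mutation of a single weight. The construction below borrows that device.

Meyerson et al. [3] later showed that suitable encodings, including sigmoid networks, can approximate arbitrary offspring distributions under crossover or single-point mutation. Those operators leave most of the constructed genome intact. Here every parameter changes at once.

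### 2.2 Networks with Noisy Weights

Independent weight noise also appears in mean-field Bayesian networks. Foong et al. [4] proved limitations with one hidden layer, and they and Farquhar et al. [5] proved universality results with two. Those constructions may give each weight its own variance, which a common mutation law does not allow.

Ma and Ying [6] related insensitivity to parameter changes to smoothness in the input, through bounds that involve the size of the weights. The lower bounds here assume nothing about weight size. We know of no earlier determination of the admissible mutation size as a function of depth.

### 2.3 Depth Separation

Oscillating targets are a standard tool for separating depths [7], and Safran [8] recently obtained an exponential depth hierarchy for noiseless ReLU networks. Such results bound width. Parkinson et al. [9] allow unlimited width and bound the weight norm instead. Theorem 2 below restricts neither.

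Its proof simplifies one layer at a time, in the spirit of restriction arguments for circuits [10]. It also uses a topological obstruction of the kind known for narrow networks [11].

## 3 Approach: Activation Size as a Budget

### 3.1 Formal Description

A network with $L$ hidden layers maps $x\in[0,1]^n$ to $f(x)$ by

$$v_0=(x,1),\qquad v_l=\big(\mathrm{ReLU}(A_lv_{l-1}),\,1\big)\quad(1\le l\le L),\qquad f(x)=A_{L+1}v_L .$$

The vector $v_l$ is the *state* of layer $l$, and its constant coordinate supplies the biases. The *width* is the size of the largest hidden layer. A *mutant* adds a perturbation to every entry of every $A_l$, including the zero entries.

A *policy* is a continuous function $[0,1]^n\to[0,1]$. A mutant is *close* to a policy $g$ if $\sup_x|f(x)-g(x)|\le\epsilon$.

**Definition.** Let $0<\delta_1<\delta_2$ and $D=[-\delta_2,-\delta_1]\cup[\delta_1,\delta_2]$. A network *$(\delta_1,\delta_2)$-flips* between $g$ and $h$ if the following holds for every law $F$ on $D$. Under i.i.d. perturbations from $F$, the mutant is close to $g$ with probability at least $F([\delta_1,\delta_2])$, and close to $h$ with probability at least $F([-\delta_2,-\delta_1])$.

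This is the guarantee of [1], restricted to laws supported in the window. The lower bound uses it only for the uniform law on $D$.

### 3.2 Feasibility and Its Limit

**Theorem 1.** Let $L\ge3$, $n\ge1$ and $0<\epsilon\le1$. There is $c=c(L,n,\epsilon)>0$ with the following property. If $\Lambda\ge2$ and

$$\delta_2^{L+1}(1+\Lambda^2\delta_2)\le c\,\delta_1,$$

then for any two $\Lambda$-Lipschitz policies, some network with $L$ hidden layers and width $O(\Lambda^n)$ $(\delta_1,\delta_2)$-flips between them.

**Theorem 2.** Let $L,n\ge1$ and $0<\epsilon\le\frac1{32(L+1)}$. There is $C=C(L)$ such that, for every $\Lambda\ge2$, there are two $\Lambda$-Lipschitz policies with the following property. If a network with $L$ hidden layers, of any width, $(\delta_1,\delta_2)$-flips between them and $\delta_1\le\delta_2/2$, then

$$\delta_2^{L+1}(1+\Lambda^2\delta_2)\le C\,\delta_1(\log\Lambda)^{4L}.$$

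Informally, the budget is $\delta_2^{-(L+1)}$. Producing $\Lambda$ oscillations costs $\Lambda^2$, however the work is divided among the layers. The switch costs a further factor $\delta_2/\delta_1$, because the coordinate that feeds it must dominate its layer. The proofs are in sections S1 and S2.

### 3.3 Gaussian Mutations

For $n=1$ and $\Lambda\ge20$, define a policy with one steep step:

$$g_\Lambda(x)=\tfrac12x+\tfrac12\mathrm{ReLU}\big(\Lambda(x-\tfrac12)\big)-\tfrac12\mathrm{ReLU}\big(\Lambda(x-\tfrac12)-1\big).$$

Say that a network *succeeds at size $\sigma$* if, under i.i.d. $\mathcal N(0,\sigma^2)$ perturbations, it is close to $g_\Lambda$ with probability at least $0.4$ and close to the zero policy with probability at least $0.4$.

**Theorem 3.**

(a) Let $L\ge3$ and $0<\epsilon\le1$. If $\sigma\le c\Lambda^{-1/(L+1)}$, where $c=c(L,\epsilon)>0$, then some network with $L$ hidden layers and width four succeeds at size $\sigma$.

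(b) Let $L\ge1$, $0<\epsilon\le\frac1{160L}$ and $W\ge2$. If a network with $L$ hidden layers and width at most $W$ succeeds at size $\sigma$, then

$$W\ge\exp\big(c'\sigma^2\Lambda^{2/(L+1)}\big),\qquad c'=c'(L)>0.$$

The proof is in section S3.

## 4 Consequences

Throughout this section, $\epsilon$ is fixed and small enough for the relevant theorem.

### 4.1 The Price of Removing a Layer

Take $\delta_1=\delta_2/2$. Theorems 1 and 2 give the largest mutation size that serves all $\Lambda$-Lipschitz pairs, up to logarithms:

| Hidden layers | 3 | 4 | 5 | $L\ge3$ |
|---|---|---|---|---|
| Largest $\delta_2$ | $\Lambda^{-1/2}$ | $\Lambda^{-2/5}$ | $\Lambda^{-1/3}$ | $\Lambda^{-2/(L+1)}$ |

In particular, let $L\ge2$ and $\delta_2=c\Lambda^{-2/(L+2)}$, with $c$ small and $\Lambda$ large. Then $L+1$ hidden layers can flip every pair, while $L$ hidden layers fail on some pair at every width.

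### 4.2 The Order of Quantifiers

The theorem of [1] chooses $\delta_2$ first and then allows every $\delta_1<\delta_2$. When all weights and biases of a fully connected network mutate, that order cannot be kept. For the pair in Theorem 2, with $\Lambda$ fixed, five hidden layers force $\delta_2=O(\delta_1^{1/6})$ as $\delta_1\to0$. By Theorem 1, this order is attained for every fixed Lipschitz pair.

### 4.3 Adjacent Depths under Gaussian Mutation

Let $L\ge2$ and $\sigma=c\Lambda^{-1/(L+2)}$, with $c$ small. By Theorem 3, width four suffices with $L+1$ hidden layers. With $L$ hidden layers, the width must be $\exp\big(\Omega(\sigma^{-2/(L+1)})\big)$.

## 5 Discussion and Conclusion

These results describe how far the flipping construction can be improved in the fully connected ReLU model. Its depth can be reduced, but only at the cost of polynomially smaller mutations for intricate policies. Redundancy cannot repair this loss when every offspring must work. For the Gaussian example, a repair would take at least stretched-exponential width.

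Several questions remain. The dependence on $\epsilon$ and the logarithmic factors are not optimized, and the lower bounds need $\epsilon=O(1/L)$. For Gaussian mutations at polynomial width, the exponent is settled for $g_\Lambda$ but not for the worst Lipschitz pair. There the largest mutation size lies between $\Lambda^{-2/(L+1)}$ and $\Lambda^{-1/(L+1)}$, up to logarithms. Finally, the lower bounds do not cover sparse connectivity, saturating activations or per-parameter mutation sizes, so these are natural places to look for more evolvable representations.

# Supplemental Information

Section S1 gives the construction, section S2 the lower bound, and section S3 the Gaussian results. The norm $\|\cdot\|$ is the $\ell^1$ norm. States are nonnegative, so $\|v_l\|$ is the sum of the coordinates of $v_l$, and it is at least $1$.

## S1 The Construction

**Lemma 1.** Let $L\ge3$ and $0<\epsilon\le1$. Let $\ell_p$ be finitely many affine functions, and put

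$$\pi_q=\beta_q+\sum_pB_{qp}\,\mathrm{ReLU}(\ell_p),\qquad T=\max_x\sum_p\big(|\ell_p(x)|+1\big).$$

Suppose that, for some $C_0\ge1$, the following hold on $[0,1]^n$:

- $\sum_p|B_{qp}|\le C_0$ and $\pi_q\le1$ for every $q$;
- at each point, at most $C_0$ of the $\pi_q$ exceed $-1$;
- there are linear combinations $\hat g,\hat h$ of the $\mathrm{ReLU}(\pi_q)$, with coefficients bounded by $C_0$, that are within $\epsilon/2$ of the policies $g,h$.

There is $c=c(L,n,\epsilon,C_0)>0$ such that, if $\delta_2^{L+1}(1+T\delta_2)\le c\delta_1$, then some network with $L$ hidden layers has a distinguished weight with the following property. Suppose all perturbations have magnitude at most $\delta_2$. Then the mutant is close to $g$ if that weight's perturbation is at least $\delta_1$, and close to $h$ if it is at most $-\delta_1$.

*Proof.* Write $\delta=\delta_2$ and $R=\delta_2/\delta_1$. Let $\eta\in(0,1)$ be a small constant. We give bounds $N_l\ge\|v_l\|$ valid for all mutants, starting from $N_0=n+1$.

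Layer $l$ is built at scale $\alpha_l=\delta N_{l-1}/\eta$: its activations are $\alpha_l$ times their *normalized* values. Homogeneity of ReLU allows any such scaling. Mutating $A_l$ then adds at most $\eta$, in absolute value, to each normalized preactivation.

*Layer 1* has the normalized units $\mathrm{ReLU}(\ell_p)$. Together with the constant coordinate, they contribute at most $N=1+\alpha_1T$ to $\|v_1\|$. Add an *anchor* unit with zero input weights and unnormalized bias $5RN$. Since $(n+1)\delta\le N$, its activation lies in $[4RN,6RN]$. Take $N_1=7RN$.

*Layer 2* has the normalized units $\mathrm{ReLU}(\pi_q)$, and a *switch* unit whose incoming parameters are all zero. The distinguished weight joins the anchor to the switch.

If its perturbation is at most $-\delta_1$, the switch has preactivation at most $-4\delta N+\delta N<0$. If it is at least $\delta_1$, the preactivation lies in $[3\delta N,\delta N_1]$. The normalized value $u$ of the switch is therefore $0$ in the first case, and lies in $[3\eta/(7R),\eta]$ in the second.

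*Layer 3* has three units. With $\Gamma=7R/\eta$, their normalized values are

$$u_1=\mathrm{ReLU}(\hat h-\Gamma u),\qquad u_2=\mathrm{ReLU}(\hat g),\qquad u_3=\mathrm{ReLU}(\hat g-\Gamma u).$$

Each later hidden layer has one unit, which carries $u_1+u_2-u_3$ to the output.

Mutation changes each $\pi_q$ by at most $(C_0+1)\eta\le1$. Hence at most $C_0$ of these units are nonzero, each is at most $2$, and $\hat g,\hat h$ are computed with error $O(\eta)$.

If $u=0$, then $u_2-u_3=O(\eta)$ and $u_1$ is within $\epsilon/2+O(\eta)$ of $h$. Otherwise $\Gamma u\ge3$, so $u_1=u_3=0$ and $u_2$ is within $\epsilon/2+O(\eta)$ of $g$. Fix $\eta$ so that the total error before mutation of the output row is at most $3\epsilon/4$.

For $l\ge2$ the normalized activations sum to at most $2C_0+6$, so we may take $N_l=1+(2C_0+6)\alpha_l$. For $\delta\le1$, mutation of the output row then contributes at most

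$$\delta N_L=O(\delta+\delta^LN_1)=O\big(\delta+\delta^LR(1+T\delta)\big).$$

The hypothesis says $\delta^LR(1+T\delta)\le c$, which also gives $\delta\le c^{1/L}$. For small $c$, the contribution is at most $\epsilon/4$. ∎

*Proof of Theorem 1.* Put $\kappa=4\Lambda/\epsilon$. For each point $q$ of a grid of spacing $1/(K\kappa)$ in $[-1,2]^n$, let $\pi_q(x)=1-\kappa\|x-q\|$. This uses the first-layer functions $\pm\kappa(x_j-q_j)$. For fixed $K$ there are $O(\Lambda)$ distinct such functions, each of size $O(\Lambda)$, so $T=O(\Lambda^2)$. At most $(4K+1)^n$ of the $\pi_q$ exceed $-1$ at any point.

Let $Z=K^n\int\mathrm{ReLU}(1-\|w\|)\,dw$. By convergence of Riemann sums, there is $K=K(n,\epsilon)$ such that $Z^{-1}\sum_q\mathrm{ReLU}(\pi_q)$ is within $\epsilon/8$ of $1$ on the cube. Set

$$\hat g=Z^{-1}\sum_qg(\bar q)\,\mathrm{ReLU}(\pi_q),$$

where $\bar q$ is the point of the cube nearest to $q$. Whenever $\pi_q(x)>0$ we have $|g(\bar q)-g(x)|\le\epsilon/4$. Hence $|\hat g-g|\le\epsilon/2$. Define $\hat h$ in the same way and apply Lemma 1. ∎

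## S2 The Lower Bound

In this section, $C$ denotes constants that depend only on $L$.

### S2.1 The Hard Pair

Let $r=\frac1{8(L+1)}$, so that $\epsilon\le r/4$. For $b=0,\dots,L$, define the *block* $I_b=\big[\frac b{L+1},\frac{b+1/2}{L+1}\big]$. Let $\gamma$ equal $(4b+1)r$ on $I_b$, be linear between blocks, and be constant after the last block. As functions of the first input coordinate, put

$$g(x)=\gamma(x)+r\cos\Lambda x,\qquad h(x)=\tfrac34+r\sin\Lambda x .$$

Since $\gamma$ is $1$-Lipschitz, both are $\Lambda$-Lipschitz policies. Also $h-g\ge3/16>2\epsilon$ everywhere, and values of $g$ on different blocks differ by at least $2r>2\epsilon$. Unless stated otherwise, inputs have the form $(x,0,\dots,0)$.

Suppose a network with $P$ parameters flips between $g$ and $h$. The perturbations that make it close to $g$, and those that make it close to $h$, form disjoint closed sets. Under the uniform law on $D^P$ each has probability at least $1/2$, so together they cover $D^P$.

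The set $D^P$ consists of $2^P$ cubes. Each cube is connected, so it lies in one of the two sets. Both kinds of cube occur. There are therefore a cube $\mathcal G$ for $g$ and a cube $\mathcal H$ for $h$ that differ in the sign of just one parameter, called the *pivot*. Put

$$d=\frac{\delta_2-\delta_1}3\ge\frac{\delta_2}6,\qquad\rho=\frac{3d}{2\delta_1}\ge\frac{\delta_2}{4\delta_1}.$$

Absorb the lowest corner of $\mathcal G$ into the matrices, so that $\mathcal G=[0,3d]^P$. A perturbation is *central* if its entries lie in $[d,2d]$. Setting all perturbations in one row of $A_l$ to $t$ adds $t\|v_{l-1}\|$ to that unit's preactivation. Applied to the output row, this gives $3d\|v_L\|\le2\epsilon$. In particular, $d\le\delta_2\le1$.

Call a hidden layer *silent* if all its units are zero.

**Lemma 2.** On some block $I$, no mutant in $\mathcal G$ has a silent layer.

*Proof.* Suppose layer $l$ is silent at $x$ for one mutant and at $x'$ for another. Give both mutants the same perturbations after layer $l$. Their outputs then agree, so $|g(x)-g(x')|\le2\epsilon$. Thus each of the $L$ layers can be silent on at most one of the $L+1$ blocks. ∎

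Call a state *reachable* if it arises from some $x\in I$ and some mutant in $\mathcal G$. For a reachable state $v$ of layer $l-1$, write

$$z_j=(A_lv)_j,\qquad\nu=d\|v\|,\qquad U=\sum_j\mathrm{ReLU}(z_j).$$

By Lemma 2, some $z_j$ is positive. Under a central perturbation of layer $l$, unit $j$ has preactivation in $[z_j+\nu,z_j+2\nu]$. Therefore

$$\|v_l\|\ge U+\nu\ge d\|v_{l-1}\|.\tag{1}$$

Continue any reachable state with central perturbations, and use $d\|v_L\|\le1$. This shows that every reachable state satisfies

$$\|v_l\|\le d^{-(L+1-l)}.\tag{2}$$

### S2.2 The Cost of Oscillation

The points of $I$ with $\Lambda x\in\pi\mathbb Z$ are alternately peaks and troughs of $g$, at spacing $\tau=\pi/\Lambda$. Put $Q=\Lambda+d^{-(L+1)}$ and $\lambda=\log Q\ge1$.

A *zigzag* in layer $l$ is an affine map from a compact interval $J$ into the reachable states of that layer, together with *marks* $t_1<\dots<t_k$ in $J$, where $k\ge1$. It must satisfy two conditions:

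- the states at the marks are reached alternately at peaks and at troughs;
- consecutive marks are at least $(t_k-t_1)/Q$ apart.

**Lemma 3.** Take a zigzag on $J$ in layer $l-1$ with $k$ marks. Define $U$ as above, optionally omitting one unit from the sum. There are closed intervals $J\supset B\supset M\supset J'$, a number $s\ge1$, and a central perturbation of layer $l$ such that:

(a) $U+\nu\ge s\min_B\nu$ throughout $B$;

(b) $B$ contains $k'\ge k/(C\lambda)$ marks, and $M$ is the convex hull of those left after removing the first and last $\lfloor k'/3\rfloor$;

(c) $J'$ is the convex hull of at least $k/(C\lambda^2\sqrt s)$ marks, and the state of layer $l$ is affine on $J'$.

Thus $J'$ carries a zigzag in layer $l$. By (1), if the old zigzag has norms at least $a$, the new one has norms at least $sda$.

*Proof.* On $J$, the function $\nu$ is affine and $U+\nu$ is convex. By (1) and (2), both take values in $[d,d^{-L}]$. Cut $J$ at the endpoints of their sublevel sets at powers of two. This gives at most $C\lambda$ intervals, on each of which both functions vary by at most a factor of two.

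Let $B$ be one of these intervals with the most marks. Put $\nu_0=\min_B\nu$ and $s=\min_B(U+\nu)/\nu_0$, and define $M$ as in (b). Then (a) and (b) hold, and on $B$ we have $\nu\le2\nu_0$ and $U\le2s\nu_0$.

Call a group of consecutive marks *admissible* if each unit satisfies $z_j+2\nu\ge0$ at all of them or satisfies $z_j+\nu\le0$ at all of them. Set the unit's row to $2d$ in the first case and to $d$ in the second. Every unit is then affine on the hull of the group. Single marks are admissible.

Split the marks of $M$ greedily into maximal admissible groups, with first marks $p_1<\dots<p_K$. It suffices to prove $K\le14\lambda\sqrt s$, since the largest group then gives (c). We may assume $K>4$.

By maximality, for each $q<K$ some unit has $z_j+2\nu<0$ at one point of $[p_q,p_{q+1}]$ and $z_j+\nu>0$ at another. The affine function $z_j+\frac32\nu$ has its only zero strictly between these points, so different $q$ give different units.

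Discard the omitted unit, if it occurs. By symmetry, assume that the first of the two points lies to the left of the second for at least half of the remaining $q$. Keep these indices, except $q=K-1$. At least $K'\ge(K-4)/2$ indices are kept, where $K'$ denotes their number. For each of them put

$$\beta_q=\frac{p_K-p_{q+1}}{p_{q+1}-p_q}.$$

The corresponding function $z_j+\nu$ has slope at least $\nu_0/(p_{q+1}-p_q)$ and is positive at $p_{q+1}$. Hence $z_j(p_K)\ge\nu_0(\beta_q-2)$. Since $U(p_K)\le2s\nu_0$,

$$\sum(1+\beta_q)\le3K'+2s.$$

On the other hand, telescoping and the spacing of the marks give

$$\sum\frac1{1+\beta_q}\le\sum\log\Big(1+\frac1{\beta_q}\Big)=\sum\log\frac{p_K-p_q}{p_K-p_{q+1}}\le\log\frac{p_K-p_1}{p_K-p_{K-1}}\le\lambda .$$

By Cauchy–Schwarz, $K'^2\le\lambda(3K'+2s)$. Therefore $K'\le5\lambda\sqrt s$, and $K\le14\lambda\sqrt s$. ∎

**Lemma 4.** A zigzag in layer $l$ with norms at least $a$ has at most $C\lambda^{2(L-l)}(a\,d^{L+1-l})^{-1/2}$ marks.

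*Proof.* Let it have $k$ marks. Apply Lemma 3 until layer $L$ is reached, and let $S$ be the product of the values of $s$. The final zigzag has norms at least $aSd^{L-l}$, so (2) gives $S\le(a\,d^{L+1-l})^{-1}$.

It has at least $k/(C\lambda^{2(L-l)}\sqrt S)$ marks. It also has at most two, because for a fixed output row the output is affine along it, and so cannot alternate between peak and trough values at three points. ∎

### S2.3 The Cost of the Switch

Let the pivot lie in column $i$ of $A_{m+1}$, and write $y$ for coordinate $i$ of $v_m$.

**Lemma 5.** For every input in $[0,1]^n$ and every mutant in $\mathcal G$, we have $y>\rho(\|v_m\|-y)$.

*Proof.* In the original coordinates, moving the pivot's perturbation from $-\delta_1$ to $\delta_1$ raises one preactivation by $2\delta_1y$. Moving the other entries of that row down from the tops of their intervals can lower it by any amount up to $3d(\|v_m\|-y)$. If the inequality failed, these changes could cancel. A mutant in $\mathcal G$ and a mutant in $\mathcal H$ would then have the same output at that input, contradicting $h-g>2\epsilon$. ∎

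Suppose $m\ge1$, and fix a central perturbation of layers $1,\dots,m$. Then $y$ is a continuous function of $x\in I$. Call $x$ *thin* if every hidden unit of layer $m$, other than $i$, is zero at $x$. By Lemma 2, thin points can exist only if $i$ is a hidden unit.

At points that are not thin, Lemma 5 forces $y$ to be large. On thin intervals, the circular motion of $(g,h)$ forces $y$ to be nearly monotone.

**Lemma 6.**

(a) If $x$ is not thin, then $y(x)>\rho(U+\nu)$. Here $U$ and $\nu$ are evaluated at $v_{m-1}(x)$, with unit $i$ omitted from $U$.

(b) If $i$ is a hidden unit, then $y>\rho$ everywhere.

(c) On an interval of thin points, $y(x)=y(x')$ implies $|x-x'|<\tau$. If $x<x'<x''$ lie in such an interval, with both gaps at least $\tau$, then $y(x')$ lies strictly between $y(x)$ and $y(x'')$.

(d) The values of $y$ at a thin peak and a thin trough differ by more than $d$.

*Proof.* (a) Some unit $j\ne i$ has $z_j+2\nu>0$. Set every row of layer $m$ other than row $i$ to $3d$. This leaves $y$ unchanged and makes the other units sum to at least $U+\nu$. Apply Lemma 5.

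(b) The constant coordinate gives $\|v_m\|-y\ge1$. Apply Lemma 5.

(c) Complete the fixed perturbation once within $\mathcal G$ and once within $\mathcal H$. The two outputs, minus the constant vector $(\gamma|_I,\frac34)$, define a continuous planar function $\zeta$ of the state $v_m$. At input $x$, it is within $\sqrt2\epsilon<r/2$ of $r(\cos\Lambda x,\sin\Lambda x)$. It therefore has a continuous angle $\theta(x)$ with $|\theta(x)-\Lambda x|<\pi/6$.

On a thin interval, $v_m$ is determined by $y$. So $\zeta$ is a continuous, nonvanishing function on the range of $y$, which is an interval, and it has a continuous angle $\Theta$ there. The difference $\theta-\Theta\circ y$ is continuous with values in $2\pi\mathbb Z$, hence constant. Thus $y(x)=y(x')$ gives $\Lambda|x-x'|<\pi/3$.

If $y(x')$ were not strictly between $y(x)$ and $y(x'')$, the intermediate value theorem would show that $y(x)$ is attained in $[x',x'']$ or that $y(x'')$ is attained in $[x,x']$. Either contradicts the first claim.

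(d) Otherwise, at the point with the smaller value of $y$, raise the bias of unit $i$ by at most $d$ so that the two states coincide. This mutant is still in $\mathcal G$. It would follow that $2r\le2\epsilon$. ∎

### S2.4 Proof of Theorem 2

We first show that

$$\rho\le d^{-L}.\tag{3}$$

If $m=0$, Lemma 5 at the input $(1,\dots,1)$ gives $\rho<1$. If $i$ is a hidden unit, use Lemma 6(b) and (2). If $m\ge1$ and $i$ is the constant coordinate, Lemma 6(a) gives $1>\rho d$. This proves (3).

Inequality (3) gives $\delta_2^{L+1}\le C\delta_1$. That proves the theorem when $\Lambda^2\delta_2\le1$, and also when $\Lambda$ is bounded in terms of $L$. In the remaining case, $\lambda\le C\log\Lambda$, and $I$ contains $k_0\ge\max(2,\Lambda/C)$ peaks and troughs. It suffices to prove

$$k_0\le C\lambda^{2L}(\rho\,d^{L+1})^{-1/2},\tag{4}$$

since squaring gives $\Lambda^2\delta_2^{L+2}\le C\delta_1\lambda^{4L}$.

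The input states form a zigzag on $I$ with $k_0$ marks and norms at least $1$. If $m=0$, then (4) follows from Lemma 4 and $\rho<1$. Assume $m\ge1$.

**Nested intervals.** Put $B_0=M_0=J_0=I$. Apply Lemma 3 to layers $1,\dots,m$ in turn, omitting unit $i$ at layer $m$ if it is a hidden unit. This fixes a central perturbation of those layers, and hence the function $y$. It also gives numbers $s_l$ and intervals $J_{l-1}\supset B_l\supset M_l\supset J_l$. Put

$$S_l=s_1\cdots s_l\quad(S_0=1),\qquad Y_l=\rho\,d^mS_l .$$

If $J_l$ has $k_l$ marks, then

$$k_0\le C\lambda^{2l}\sqrt{S_l}\;k_l .\tag{5}$$

We claim that, for $0\le l\le m$,

$$y(x)>Y_l\quad\text{whenever }x\in B_l\text{ is not thin.}\tag{6}$$

For $l<m$, Lemma 3(a) and (1) give $\|v_l\|\ge d^lS_l$ on $B_l$, and then $\|v_{m-1}\|\ge d^{m-1}S_l$ there. For $l=m$, Lemma 3(a) gives $U+\nu\ge d^mS_m$ on $B_m$. In both cases, Lemma 6(a) proves (6).

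**The last good level.** Call $l$ *good* if $M_l$ has at least two marks and every closed subinterval of $M_l$ of length $\tau$ contains a point where $y>Y_l$. Level $0$ is good, by (6) and Lemma 6(b). Let $l\le m$ be the largest good level.

Since $y>Y_l$ somewhere, (2) gives

$$E:=(\rho\,d^{L+1}S_l)^{-1/2}\ge1.$$

By Lemma 4, a zigzag in layer $m$ with norms at least $Y_l$ has at most $C\lambda^{2(L-m)}E$ marks. We now show that

$$k_l\le C\lambda^{2(L-l)}E.\tag{7}$$

*Case 1: $l=m$.* We may assume $k_m\ge3$. The function $y$ is affine on $J_m$. It exceeds $Y_m$ somewhere between the first two marks and somewhere between the last two. Removing the first and last marks therefore leaves a zigzag with norms at least $Y_m$. This proves (7).

*Case 2: $l<m$ and $M_{l+1}$ has only one mark.* Then $B_{l+1}$ has at most three marks, so $k_l\le C\lambda$, and (7) holds.

*Case 3: $l<m$ and $y\le Y_{l+1}$ on a subinterval of $M_{l+1}$ of length $\tau$.* Extend it to a maximal interval $V\subset B_{l+1}$ on which $y\le Y_{l+1}$. By (6), every point of $V$ is thin.

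If $V$ contained no endpoint of $B_{l+1}$, then $y$ would equal $Y_{l+1}$ at both ends of $V$, contradicting Lemma 6(c). So $V$ joins $M_{l+1}$ to an endpoint of $B_{l+1}$. By Lemma 3(b), it contains at least $k_l/(C\lambda)-1$ marks.

Remove the first two and last two of these marks. If none remain, (7) is immediate. Otherwise, since $V\subset M_l$ and $l$ is good, each remaining mark has a point of $V$ with $y>Y_l$ on each side, at distance at least $\tau$. By Lemma 6(c), the values of $y$ at the remaining marks exceed $Y_l$ and form a strictly monotone sequence.

Now use $y$ itself as the parameter, on the hull of these values. The state $v_m$ is affine in $y$, and every such state is reachable by the intermediate value theorem. Consecutive marks are at least $d$ apart by Lemma 6(d), and their span is at most $d^{-L}$ by (2).

This is a zigzag in layer $m$ with norms at least $Y_l$ and at least $k_l/(C\lambda)-5$ marks. Since $l<m$, (7) follows.

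Combining (5) and (7) gives (4). ∎

## S3 Gaussian Mutations

*Proof of Theorem 3(a).* Apply Lemma 1 with the three functions $x$, $\Lambda(x-\frac12)$ and $\Lambda(x-\frac12)-1$, the single feature $\pi=g_\Lambda$, and $\hat h=0$. Then $T=O(\Lambda)$, and the network has width four and $O(L)$ parameters.

Choose $K=K(L)\ge1$ so that all perturbations have magnitude at most $K\sigma$ with probability at least $0.95$. Put $\delta_2=K\sigma$ and $\delta_1=\sigma/10$. The hypothesis of Lemma 1 holds when $c$ is small. The distinguished perturbation exceeds $\delta_1$ with probability above $0.46$, and likewise falls below $-\delta_1$. Each policy thus has probability at least $0.41$. ∎

The same argument applies to the network of Theorem 1, with $\delta_2=K\sigma\sqrt{\log\Lambda}$. This gives the feasible size for general Lipschitz pairs quoted in section 5.

*Proof of Theorem 3(b).* Write $|\cdot|$ for the Euclidean norm, $g=g_\Lambda$ and $\omega=2+2\sqrt{\log W}$. Constants $C$ depend only on $L$.

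We use Nazarov's inequality [12]: if $X_1,\dots,X_W$ are jointly Gaussian with unit variances and arbitrary means, then for $a>0$,

$$\Pr\big(0<\max_jX_j\le a\big)\le a\big(\sqrt{2\log W}+2\big)\le a\omega.$$

**Step 1: the first layer is small at two points.** Given $v_{l-1}(x)$, the preactivations of layer $l$ are Gaussian with standard deviation $\sigma|v_{l-1}|$. In particular,

$$\Pr\big(|f(x)-g(x)|\le\epsilon\ \big|\ v_L\big)\le\frac{\epsilon}{\sigma|v_L|}.\tag{8}$$

Success therefore implies $\sigma\le1$.

Let $o_l$ be the mutant's output when the state of layer $l$ is replaced by $(0,\dots,0,1)$. It does not depend on $x$. The slope of $g$ is $\frac12$ on $[0,\frac14]$ and on $[\frac34,1]$. Averaging over $x$ gives points $x_1$ and $x_2$, one in each interval, with

$$\Pr\big(|o_l-g(x_k)|\le\epsilon\text{ for some }l\big)\le16L\epsilon\le0.1.$$

Fix $k$. By (8), the probability that the mutant is close to $g$ and $|v_L(x_k)|>1/\sigma$ is at most $0.1$. By Nazarov's inequality, the probability that some layer has its largest preactivation in $\big(0,\sigma|v_{l-1}|/(10L\omega)\big]$ is at most $0.1$.

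With probability at least $0.1$, the mutant is close to $g$ and avoids all three events. Then no layer is silent at $x_k$, and

$$|v_1(x_k)|\le H:=\sigma^{-1}(10L\omega/\sigma)^{L-1}.$$

By the Gaussian Poincaré inequality, $|v_1(x_k)|$ has variance at most $2\sigma^2\le2$. Since $H\ge1$, Chebyshev's inequality gives

$$\mathbb E|v_1(x_k)|^2\le CH^2\qquad(k=1,2).\tag{9}$$

**Step 2: the first layer near the step.** Let $x\in[\frac12,\frac12+\frac1\Lambda]$. This point is at distance at least $\frac15$ from both $x_k$. Let unit $j$ of the first layer have unmutated preactivation $a_jx+b_j$. Its mutated preactivation is $Z_j=\nu(u_j+\xi_j)$, where the $\xi_j$ are independent standard normals and

$$\nu=\sigma\sqrt{1+x^2},\qquad u_j=(a_jx+b_j)/\nu .$$

Put $p_j=\Pr(Z_j>0)$, and let $\tilde a_j$ be the mutated slope. If $Z_j>0$, the unit's activation at one of the $x_k$ is at least $|\tilde a_j|/5$. Given $Z_j$, the slope $\tilde a_j$ has variance $\sigma^2/(1+x^2)\ge\sigma^2/2$. So (9) gives

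$$\sum_jp_j\le CH^2/\sigma^2.$$

Call $j$ *steep* if $a_jx+b_j\ge-|a_j|/10$. A steep unit has mean preactivation at least $|a_j|/10$ at one of the $x_k$. Jensen's inequality and (9) give

$$\sum_{j\text{ steep}}a_j^2\le CH^2.$$

Every other unit has $u_j<0$ and $|a_j|\le10\nu|u_j|$.

**Step 3: information about $x$.** The score of $Z_j$ with respect to $x$ is

$$\psi_j=\frac{a_j}\nu\,\xi_j+\frac{x}{1+x^2}(\xi_j^2-1).$$

Since $\mathbb E\psi_j=0$, the Fisher information of $\mathrm{ReLU}(Z_j)$ is

$$\mathcal I_j=\mathbb E[\psi_j^2;Z_j>0]+\frac{\mathbb E[\psi_j;Z_j>0]^2}{1-p_j}\le\mathbb E\psi_j^2 .$$

If $u_j\ge0$, the unit is steep and $\mathcal I_j\le a_j^2/\sigma^2+4p_j$. If $u_j<0$, then $p_j<\frac12$, and Cauchy–Schwarz with the Gaussian tail moments gives

$$\mathcal I_j\le2\,\mathbb E[\psi_j^2;Z_j>0]\le C\Big(\frac{a_j^2}{\nu^2}(1+u_j^2)+1+u_j^4\Big)p_j .$$

The product $(1+u_j^2)p_j$ is bounded for $u_j<0$. So in all cases

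$$\mathcal I_j\le C\,\frac{a_j^2}{\sigma^2}\,\mathbf 1[j\text{ steep}]+C\big(1+\min(u_j,0)^4\big)p_j .$$

When $u_j<-\omega$, the last term is at most $Ce^{-\omega^2/4}\le C/W$. Summing over the independent units and using Step 2, the Fisher information of $v_1(x)$ is at most $C\omega^4H^2/\sigma^2$.

**Step 4: conclusion.** Total variation distance along a smooth family is at most half the integral of the square root of its Fisher information. The laws of $v_1(\frac12)$ and $v_1(\frac12+\frac1\Lambda)$ are therefore within $C\omega^2H/(\sigma\Lambda)$. The later layers apply the same random map to both, so the same bound holds for the outputs.

The output $f(\frac12)$ is within $\epsilon$ of $0$ or $\frac14$ with probability at least $0.8$. The output $f(\frac12+\frac1\Lambda)$ is at least $\frac34-\epsilon$ with probability at least $0.4$. Their total variation distance is thus at least $0.2$.

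Substituting the value of $H$ gives $\Lambda\sigma^{L+1}\le C\omega^{L+1}$. Since $\omega^2\le C\log W$, this is the claimed bound. ∎
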